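\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\dT}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title[Derivative estimation under regular sampling]
{Nonparametric estimation of the derivative of a periodic regression function: regular sampling and stationary noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A function with known period and bounded second derivative is observed at equally spaced times in stationary noise. We study the derivative of the recursive Nadaraya--Watson estimator, with a smooth kernel and bandwidth $n^{-\alpha}$, $0<\alpha<1/3$, for Lebesgue almost every sampling step. It converges almost surely for any weakly stationary noise. If the noise has a spectral density in $L\log L$, the asymptotic variance is the same as for white noise, even under long memory. If the noise is also strictly stationary, ergodic and regular, the estimator is asymptotically normal, with no mixing rate and no moment beyond the second. The class $L\log L$ is optimal. Under uniform dimension conditions, a singular spectrum contributes fully to the variance above dimension $1-\alpha$, and not at all below it. Finally, for regular Gaussian noise with spectral density in $L\log L$, we find the exact asymptotic minimax risk for the derivative over Sobolev balls. It has Pinsker's white noise constant, even when the spectrum is known.
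\end{abstract}

\maketitle

\section{Introduction}

Environmental monitoring devices record on a clock, and the quantities they record often follow a natural cycle. Valvometry is an example. The opening of an oyster is measured at a fixed rate, it responds to the tide, and its velocity serves as an indicator of water quality. Bercu, Capderou and Durrieu (2016) proposed to estimate this velocity by differentiating the recursive Nadaraya--Watson estimator. They proved almost sure convergence and asymptotic normality when the observation times and the errors are two independent i.i.d.\ sequences.

A clocked record has neither kind of independence. The phases at which a cycle is sampled form the orbit $\theta,2\theta,\ldots$ of a rotation of the circle, and the errors form a time series whose memory is unknown. We ask how much dependence the theory can tolerate under this design. For almost every $\theta$, the answer is an integrability condition on the spectral density which is only a logarithm stronger than finite variance.

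Much is known about kernel regression with dependent errors under two other designs. For the design $k/n$, the variance is governed by the spectrum near the origin, and long memory slows down the convergence (Hall and Hart 1990). An i.i.d.\ design removes most of the effect of dependence, apart from the error on the overall level of the curve (Cs\"org\H{o} and Mielniczuk 1999; Efromovich 1999; Yang 2001; Mielniczuk and Wu 2004). This requires a new random design point for each observation. For periodic functions, Hall, Reimann and Rice (2000) treat irregular sampling times with independent errors, and Gassiat and L\'evy-Leduc (2006) estimate the period in Gaussian white noise. See also Georgiadis and Percival (2026) for random designs on the circle.

The closest results come from ergodic theory. Peligrad and Wu (2010) proved that the Fourier transform of a regular stationary ergodic sequence is asymptotically normal at almost every frequency. Cohen and Conze (2013) studied rotated ergodic sums and related processes. In these works the function of the phase is fixed. A kernel estimator with bandwidth $h$ involves about $1/h$ harmonics, and its variance is an average of a smoothed version of the spectral density $s$ along $\theta,2\theta,\ldots$. Khinchin (1923) conjectured, for indicator functions $s$, that
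\[
\frac1M\sum_{m=1}^M s(m\theta)\longrightarrow\int_0^1 s(t)\,dt
\qquad\text{for almost every }\theta ,
\]
and Marstrand (1970) showed that this is false. Equidistribution therefore does not settle the question. Neither does averaging over $\theta$ and over the initial phase. That makes the design points pairwise independent and always produces the white noise variance, but we shall see that the conclusion can fail for almost every individual $\theta$.

Our first aim is to obtain the limit theory for a fixed, typical $\theta$. We prove almost sure convergence for every weakly stationary noise. We obtain the white noise variance when $s\in L\log L$, and asymptotic normality when the noise also satisfies the assumptions of Peligrad and Wu. The key point is that $n$ observations only resolve the spectrum at scale $1/n$, which is polynomial in the bandwidth. At this resolution, Khinchin's statement becomes true on $L\log L$. Our second aim is optimality. We show that $L\log L$ cannot be enlarged. We also show that, for regular Gaussian noise in this class, no estimator improves on the white noise minimax constant over Sobolev balls.

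Section \ref{sec:NED} introduces the model and the estimators, and Section \ref{sec:TR} states the results. Section \ref{sec:EX} gives examples and discusses their scope for monitoring data. Appendices \ref{AppA}, \ref{AppB} and \ref{AppC} contain the proofs.

\section{Nonparametric estimation of the derivative}
\label{sec:NED}

We take the period as the unit of time and write $\dT=\dR/\dZ$. If $\theta$ is the sampling step, the observations are
\begin{equation}
\label{MODEL}
Y_n=f(X_n)+\veps_n,\qquad X_n=n\theta \bmod 1,\qquad n\geq1 .
\end{equation}
The step $\theta\in\dT$ is known and fixed. All probabilities and expectations refer to the noise alone.

For a function $\varphi$ on $\dR$ and $h>0$, let
\[
\varphi_h(u)=\frac1h\sum_{l\in\dZ}\varphi\Bigl(\frac{u+l}{h}\Bigr),\qquad u\in\dT .
\]
Given a kernel $K$ and bandwidths $(h_n)$, set
\begin{equation}
\label{EST}
\wt f_n(x)=\frac1n\sum_{k=1}^nY_kK_{h_k}(x-X_k),\qquad
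\wh g_n(x)=\frac1n\sum_{k=1}^nK_{h_k}(x-X_k),\qquad
\wh f_n=\frac{\wt f_n}{\wh g_n}.
\end{equation}
Here $\wh f_n$ is the recursive Nadaraya--Watson estimator. The limiting design density equals one, so the two estimators with known density studied by Bercu et al.\ (2016) both reduce to $\wt f_n$. With the weights
\[
w_k=w_k(x)=h_k^{-1}(K')_{h_k}(x-X_k),
\]
the derivatives are
\begin{equation}
\label{DER}
\wt f_n'(x)=\frac1n\sum_{k=1}^nw_kY_k,\qquad
\wh f_n'(x)=\frac{\wt f_n'(x)}{\wh g_n(x)}-\frac{\wt f_n(x)\wh g_n'(x)}{\wh g_n^{\,2}(x)} .
\end{equation}
We estimate the variance of the noise by
\begin{equation}
\label{SIGHAT}
\wh\sigma_n^2=\frac1{v_n}\sum_{k=1}^nw_k^2Y_k^2-\Bigl(\frac1{v_n}\sum_{k=1}^nw_k^2Y_k\Bigr)^2,
\qquad v_n=\sum_{k=1}^nw_k^2 .
\end{equation}
Each of these quantities is computed from a fixed number of running sums. A ratio with a zero denominator is set to zero.

\section{Theoretical results}
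\label{sec:TR}

Write $e(u)=\exp(2\pi\mathrm{i}u)$. Our basic assumptions are the following.
\begin{itemize}
\item[$(\cA_1)$] The kernel $K$ is a real Schwartz function with $\int_\dR K=1$, for instance the Gaussian kernel, and $h_n=n^{-\alpha}$ with $0<\alpha<1/3$.
\item[$(\cA_2)$] The function $f$ has period one and a bounded second derivative.
\item[$(\cA_3)$] The real sequence $(\veps_n)_{n\in\dZ}$ is centered and weakly stationary, with variance $\sigma^2$. Its spectral measure $\mu$ is defined by $\dE[\veps_n\veps_0]=\int_\dT e(nt)\,d\mu(t)$.
\end{itemize}
In Theorems \ref{T-AS} to \ref{T-SHARP}, $F_n(x)$ stands for either $\wh f_n'(x)$ or $\wt f_n'(x)$. The exceptional Lebesgue null set of steps $\theta$ may depend on $K$, $\alpha$ and the law of the noise, but not on $f$ or $x$.

Almost sure convergence needs no restriction on the spectrum.

\begin{thm}
\label{T-AS}
Under $(\cA_1)$, $(\cA_2)$ and $(\cA_3)$, for almost every $\theta$, every $x\in\dT$ and every $\eta>0$,
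\[
F_n(x)-f'(x)=O\bigl(n^{-\alpha}+n^{-(1-3\alpha)/2+\eta}\bigr)\qquad\text{a.s.}
\]
\end{thm}
\begin{proof}
See Appendix \ref{AppA}.
\end{proof}

We turn to the asymptotic variance. Let $\xi^2=\int_\dR(K'(y))^2dy$. We write $s\in L\log L$ when $s\geq0$ and $\int_\dT s\log(1+s)<\infty$.

\begin{thm}
\label{T-VAR}
Suppose that $(\cA_1)$, $(\cA_2)$ and $(\cA_3)$ are satisfied and that $\mu=s(t)dt+\mu_1+\mu_0$ is a sum of nonnegative measures, any of which may vanish, such that
\begin{itemize}
\item[(a)] $s\in L\log L$;
\item[(b)] $\mu_1(I)\leq C|I|^a$ for all arcs $I$, for some $a>1-\alpha$;
\item[(c)] $\mu_0$ is carried by a compact set of upper box dimension less than $1-\alpha$.
\end{itemize}
Let $\sigma_*^2=\sigma^2-\mu_0(\dT)$. Then, for almost every $\theta$ and uniformly in $x\in\dT$,
\begin{equation}
\label{VARLIM}
\lim_{n\to\infty}nh_n^3\Var\bigl(F_n(x)\bigr)=\frac{\xi^2\sigma_*^2}{1+3\alpha}.
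\end{equation}
\end{thm}
\begin{proof}
See Appendix \ref{AppB}.
\end{proof}

For asymptotic normality, let $\cF_n=\sigma(\veps_k,\,k\leq n)$ and $\cF_{-\infty}=\bigcap_n\cF_n$. We add two assumptions.
\begin{itemize}
\item[$(\cA_4)$] The noise is strictly stationary, ergodic and regular, the last term meaning that $\dE[\veps_0|\cF_{-\infty}]=0$.
\item[$(\cA_5)$] The measure $\mu$ has a density $s\in L\log L$.
\end{itemize}
Assumption $(\cA_4)$ is that of Peligrad and Wu (2010). It already implies that $\mu$ has a density.

\begin{thm}
\label{T-CLT}
Under $(\cA_1)$ to $(\cA_5)$, for almost every $\theta$ and every $x\in\dT$,
\begin{equation}
\label{CLT}
\sqrt{nh_n^3}\,\bigl(F_n(x)-\dE[F_n(x)]\bigr)\ \xrightarrow{\ \mathcal D\ }\ \cN\Bigl(0,\frac{\xi^2\sigma^2}{1+3\alpha}\Bigr),
\end{equation}
and $\wh\sigma_n^2\to\sigma^2$ in probability. If $1/5<\alpha<1/3$, then $\dE[F_n(x)]$ may be replaced by $f'(x)$ in \eqref{CLT}.
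\end{thm}
\begin{proof}
See Appendix \ref{AppB}.
\end{proof}

\begin{rem}
The limit \eqref{CLT} is the one found by Bercu et al.\ (2016) for $\wh f_n'$ with an i.i.d.\ uniform design and i.i.d.\ errors. No autocovariance appears in it. For $\wt f_n'$, their variance contains $f^2(x)+\sigma^2$ in place of $\sigma^2$. Regular sampling removes this extra term.
\end{rem}

The next result shows that $(\cA_5)$ is the weakest condition of its kind.

\begin{thm}
\label{T-SHARP}
Suppose that $(\cA_1)$ and $(\cA_2)$ are satisfied. Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\Phi(u)=o(u\log u)$ as $u\to\infty$. There is a Gaussian noise satisfying $(\cA_3)$ and $(\cA_4)$, with spectral density $s\geq1$ and $\int_\dT\Phi(s)<\infty$, such that for almost every $\theta$ and every $x\in\dT$,
\[
\limsup_{n\to\infty}\,nh_n^3\Var\bigl(F_n(x)\bigr)=\infty .
\]
In particular, $\sqrt{nh_n^3}\,(F_n(x)-c_n)$ is not tight for any real sequence $(c_n)$.
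\end{thm}
\begin{proof}
See Appendix \ref{AppC}.
\end{proof}

With an i.i.d.\ design, the correlation of the errors can be used to lower the variance of a kernel estimator (Xiao, Linton, Carroll and Mammen 2003). Our last result rules out such a gain under regular sampling, in the minimax sense. Let $f_m$ be the Fourier coefficients of $f$. For $\beta>1$ and $L>0$, consider the class of continuous real functions
\[
\cW(\beta,L)=\Bigl\{f:\ |f_0|\leq1,\ \sum_{m\in\dZ}|2\pi m|^{2\beta}|f_m|^2\leq L\Bigr\}.
\]

\begin{thm}
\label{T-MINIMAX}
Let $\beta>1$ and $L>0$. Suppose that the noise is Gaussian, satisfies $(\cA_3)$ and $(\cA_5)$, and that $\int_\dT\log s>-\infty$. Then, for almost every $\theta$,
\begin{equation}
\label{PINSKER}
\inf_{T_n}\sup_{f\in\cW(\beta,L)}\dE\int_\dT(T_n-f')^2\ \sim\
\frac13\bigl((2\beta+1)L\bigr)^{\frac{3}{2\beta+1}}
\Bigl(\frac{(\beta-1)\sigma^2}{\pi(\beta+2)n}\Bigr)^{\frac{2(\beta-1)}{2\beta+1}} .
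\end{equation}
The infimum is over all estimators based on $Y_1,\ldots,Y_n$, which may depend on $\theta$ and $s$. It is attained asymptotically by a linear estimator which depends on the noise law only through $\sigma^2$.
\end{thm}
\begin{proof}
See Appendix \ref{AppC}.
\end{proof}

\begin{rem}
For a nonzero Gaussian noise with a spectral density, the condition $\int\log s>-\infty$ is equivalent to $(\cA_4)$. The right-hand side of \eqref{PINSKER} is the classical risk for white noise of variance $\sigma^2$ (Pinsker 1980; Efromovich 1998).
\end{rem}

\section{Examples and monitoring data}
\label{sec:EX}

Assumption $(\cA_4)$ holds for every centered, square integrable sequence $\veps_n=\Psi(\zeta_n,\zeta_{n-1},\ldots)$ with $(\zeta_n)$ i.i.d. It also holds for every centered, square integrable, strictly stationary and strongly mixing sequence, whatever its mixing rate. Assumption $(\cA_5)$ holds as soon as $s\in L^p$ for some $p>1$.

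Thus Theorem \ref{T-CLT} covers causal fractional ARIMA noise with any memory parameter $0\leq d<1/2$. It also covers $\veps_n=Z_n^2-1$, where $(Z_n)$ is a standard Gaussian process of this type. Indeed, the spectral density of this noise is twice the convolution square of that of $(Z_n)$. For $d>1/4$ its partial sums have a non-Gaussian limit (Taqqu 1975), and yet the derivative estimator is asymptotically normal.

A record may also contain other cycles. Suppose that a second centered weakly stationary sequence, with spectral measure as in (c), is added to a noise satisfying the assumptions of Theorem \ref{T-CLT}. A finite sum of sinusoids with independent uniform phases is an example. By linearity and Theorem \ref{T-VAR}, the limit \eqref{CLT} is unchanged. The threshold in (b) and (c) is exact. If $\mu$ is the natural measure on a symmetric self-similar Cantor set of dimension $D$, then $\sigma_*^2=\sigma^2$ when $D>1-\alpha$, and $\sigma_*^2=0$ when $D<1-\alpha$.

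An exceptional set of steps which depends on the noise cannot be avoided. For any $\theta$, the noise $\cos(2\pi(n\theta+U))$, with $U$ uniform on $\dT$, cannot be distinguished from a change of $f$. On the other hand, for a given noise law, a step drawn once from any density avoids the exceptional set with probability one.

These results are asymptotic, they assume a known period, and we report no numerical experiment. If the step is a very small fraction of the period, as in raw valvometry records, consecutive observations share a kernel window until $h_n$ falls below $\theta$. The white noise variance should not be expected before then.

\appendix

\section{Proof of the almost sure convergence result}
\label{AppA}

The following notation is used in all the appendices. The distance from $u$ to $\dZ$ is $\|u\|$, the norm of $L^2(\dT)$ is $\|\cdot\|_2$, and $\wh\varphi(v)=\int_\dR\varphi(y)e(-vy)dy$. The letter $N$ runs over the powers of two, and $H=N^\alpha$. The number $\eta\in(0,1)$ is arbitrarily small. Constants never depend on $N$, $n$, $m$ or $x$. We put
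\[
\omega_\Delta(u)=\min(\Delta,1/\|u\|),\qquad\text{so that}\qquad\|\omega_\Delta\|_2^2\leq4\Delta .
\]
An \emph{envelope} is a family $b_m=B(|m|/H)$, where $B:[0,\infty)\to[0,\infty)$ is a fixed nonincreasing function which decays faster than any power. It satisfies $\sum_m(1+|m|)^cb_m^p\leq CH^{1+c}$ for $c\geq0$ and $p\geq1$.

By the Borel--Cantelli lemma, almost every $\theta$ satisfies
\begin{equation}
\label{DIOPH}
\inf_{m\geq1}m^{1+\eta}\|m\theta\|>0\qquad\text{for every }\eta>0 .
\end{equation}
We only consider such $\theta$. Constants in bounds that rely on \eqref{DIOPH} may depend on $\theta$.

\begin{lem}
\label{L-FOURIER}
Let $\kappa\geq0$, and let $\varphi$ be a Schwartz function or the function $\chi(y)=1/(1+y^2)$. For an interval of integers $I\subset[1,2N]$ and $m\in\dZ$, set
\[
G_{I,m}(u)=\sum_{k\in I}h_k^{-\kappa}\,\wh\varphi(mh_k)\,e(ku).
\]
Then
\begin{equation}
\label{POISSON}
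\sum_{k\in I}h_k^{-\kappa}\varphi_{h_k}(x-X_k)e(kt)=\sum_{m\in\dZ}e(mx)G_{I,m}(t-m\theta),
\end{equation}
and there is an envelope such that
\begin{equation}
\label{GBOUND}
|G_{I,m}|\leq CH^\kappa b_m\,\omega_{|I|}.
\end{equation}
For each $N$ and $t$ there is an integer $m(t)$, with $m(0)=0$, such that, uniformly in $t$ and $I$,
\begin{equation}
\label{ONETERM}
\sum_{m\neq m(t)}|G_{I,m}(t-m\theta)|\leq CH^{\kappa+1}N^\eta .
\end{equation}
In particular,
\begin{equation}
\label{DESIGN}
\sum_{k\in I}h_k^{-\kappa}\varphi_{h_k}(x-X_k)=\wh\varphi(0)\sum_{k\in I}h_k^{-\kappa}+O(H^{\kappa+1}N^\eta).
\end{equation}
\end{lem}

\begin{proof}
Poisson's formula reads $\varphi_h(u)=\sum_m\wh\varphi(mh)e(mu)$, which gives \eqref{POISSON}. Recall that $\wh\chi(v)=\pi\exp(-2\pi|v|)$. In both cases, the function
\[
B(v)=\sup_{|y|\geq v/2}|\wh\varphi(y)|+\int_{|y|\geq v/2}|\wh\varphi\,'(y)|\,dy
\]
defines an envelope. The sequence $(h_k)$ is monotone and $h_k\geq1/(2H)$ on $I$. Hence $k\mapsto h_k^{-\kappa}\wh\varphi(mh_k)$ has supremum and total variation at most $CH^\kappa b_m$ on $I$. The trivial bound and summation by parts give \eqref{GBOUND}.

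Let $M=HN^{\eta/4}\leq N$. By the decay of $B$, the terms with $|m|>M$ contribute $O(H^\kappa)$ to \eqref{ONETERM}. By \eqref{DIOPH}, the points $m\theta$ with $|m|\leq M$ are $d$-separated, where $1/d\leq CM^{1+\eta/4}\leq CHN^{\eta/2}$. Let $m(t)\theta$ be one of them nearest to $t$. The others lie at distance at least $d/2$ from $t$, so the sum of their inverse distances to $t$ is at most $Cd^{-1}\log(2+M)$. Together with \eqref{GBOUND}, this proves \eqref{ONETERM}. Taking $t=0$ gives \eqref{DESIGN}.
\end{proof}

The stochastic part of both estimators is governed by the sums
\[
S_I=\sum_{k\in I}w_k\veps_k,\qquad S_n=S_{[1,n]} .
\]

\begin{lem}
\label{L-RED}
Under $(\cA_1)$, $(\cA_2)$ and $(\cA_3)$, uniformly in $x$,
\[
\dE[F_n(x)]=f'(x)+O(n^{-\alpha}),\qquad
F_n(x)-\dE[F_n(x)]=(1+o(1))\frac{S_n}{n}+R_n ,
\]
where the $o(1)$ is deterministic and $(\dE R_n^2)^{1/2}=O(n^{2\alpha-1+\eta})$. For each $x$, we also have $R_n=O(n^{2\alpha-1+\eta})$ a.s.
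\end{lem}

\begin{proof}
Let $u_k=K_{h_k}(x-X_k)$. Applying \eqref{DESIGN} to $K$, $K'$ and $\chi$, and using $|K|\leq C\chi$, we get
\begin{equation}
\label{GHAT}
\wh g_n(x)=1+O(n^{\alpha-1+\eta}),\qquad
\wh g_n'(x)=O(n^{2\alpha-1+\eta}),\qquad
\sum_{k=1}^n|u_k|=O(n).
\end{equation}
For each real $z$ congruent to $x-X_k$ modulo one, $f(X_k)-f(x)=-zf'(x)+O(z^2)$. Let $\psi(y)=-yK'(y)$, whose integral is one. Since $y^2|K'(y)|\leq C\chi(y)$, summing over these $z$ gives
\[
(f(X_k)-f(x))w_k=f'(x)\psi_{h_k}(x-X_k)+O\bigl(h_k\chi_{h_k}(x-X_k)\bigr).
\]
By \eqref{DESIGN}, the error terms with $N\leq k<2N$ add up to $O(N^{1-\alpha})$. Another use of \eqref{DESIGN} then shows that
\[
\dE[\wt f_n'(x)]=f(x)\wh g_n'(x)+f'(x)+O(n^{-\alpha}).
\]
We have $\dE[\wt f_n(x)]=O(1)$ and $2\alpha-1<-\alpha$. The assertion on the mean follows for both estimators from \eqref{DER} and \eqref{GHAT}.

For $\wt f_n'$ we take $R_n=0$. For $\wh f_n'$, the factor in front of $S_n/n$ is $1/\wh g_n(x)$, and
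\[
R_n=-\frac{\wh g_n'(x)}{\wh g_n^{\,2}(x)}\cdot\frac1n\sum_{k=1}^nu_k\veps_k .
\]
For $N\leq n\leq2N$, the last average is bounded by $N^{-1}\sum_{k\leq2N}|u_k\veps_k|$. This variable is bounded in $L^2$ by \eqref{GHAT}, hence is $O(N^\eta)$ a.s.\ by the Borel--Cantelli lemma. Since $\eta$ is arbitrary, the lemma follows.
\end{proof}

As $2\alpha-1<-(1-3\alpha)/2$, the term $R_n$ is negligible in Theorems \ref{T-AS} to \ref{T-SHARP}.

Unless stated otherwise, we now take $\varphi=K'$ and $\kappa=1$, so that
\begin{equation}
\label{GDEF}
G_{I,m}(u)=2\pi\mathrm{i}m\sum_{k\in I}\wh K(mh_k)e(ku).
\end{equation}
The harmonic $m=0$ vanishes. This is where differentiation helps, because it is the only harmonic whose position does not move with $\theta$. Set
\[
V_I=\sum_{m\neq0}\int_\dT|G_{I,m}(t-m\theta)|^2d\mu(t).
\]
For any summable sequence $(z_m)$ and any $m_0$, the numbers $|\sum z_m|$ and $(\sum|z_m|^2)^{1/2}$ differ by at most $2\sum_{m\neq m_0}|z_m|$. Since $\dE S_I^2=\int|\sum_{k\in I}w_ke(kt)|^2d\mu(t)$, it follows from \eqref{POISSON} and \eqref{ONETERM} that, for $I\subset[1,2N]$,
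\begin{equation}
\label{DIAG}
\bigl|(\dE S_I^2)^{1/2}-V_I^{1/2}\bigr|\leq CH^2N^\eta .
\end{equation}
Note that $V_I$ does not depend on $x$. Finally, for a finite measure $\nu$, define the function of $\theta$
\[
\Lambda_N(\Delta,\nu)=\sum_{m\neq0}b_m^2\int_\dT\omega_\Delta^2(t-m\theta)\,d\nu(t).
\]
The map $\theta\mapsto m\theta$ preserves Lebesgue measure for $m\neq0$, so that
\begin{equation}
\label{MEAN}
\int_\dT\Lambda_N(\Delta,\nu)\,d\theta\leq C\Delta H\,\nu(\dT).
\end{equation}

\begin{proof}[Proof of Theorem \ref{T-AS}]
By \eqref{MEAN}, Markov's inequality and the Borel--Cantelli lemma, almost every $\theta$ has the following property. For every $\eta$ and all large $N$, we have $\Lambda_N(\Delta,\mu)\leq\Delta HN^\eta$ for all powers of two $\Delta\leq2N$. Fix such a $\theta$, and let $\Delta_0$ be the power of two in $[H,2H)$.

If $I\subset[1,2N]$ is a dyadic interval $(l\Delta,(l+1)\Delta]$ with $\Delta\geq\Delta_0$, then \eqref{GBOUND} and \eqref{DIAG} give
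\[
\dE S_I^2\leq C\bigl(\Delta H^3N^\eta+H^4N^{2\eta}\bigr)\leq C\Delta H^3N^{2\eta}.
\]
If $|I|=\Delta_0$, then \eqref{DESIGN} with $\varphi=\chi$ and $\kappa=1$ gives $\sum_{k\in I}|w_k|\leq CH^2N^\eta$.

We conclude by the Rademacher--Menshov argument. Any interval $[1,n]$ is a union of dyadic intervals of distinct lengths at least $\Delta_0$, and of a part of a dyadic interval of length $\Delta_0$. Therefore
\[
\max_{n\leq2N}S_n^2\leq C\log N\Bigl(\sum_{|I|\geq\Delta_0}S_I^2+\sum_{|I|=\Delta_0}\Bigl(\sum_{k\in I}|w_k\veps_k|\Bigr)^2\Bigr),
\]
the sums being over dyadic intervals in $[1,2N]$. The right-hand side has expectation $O(N^{1+3\eta}H^3)$. The Borel--Cantelli lemma yields $S_n^2=O(n^{1+3\alpha+4\eta})$ a.s., and Lemma \ref{L-RED} finishes the proof.
\end{proof}

\section{Proofs of the variance and asymptotic normality results}
\label{AppB}

We begin with an almost orthogonality property of dilated polynomials. The use of divisor counts for dilated sums is classical, see Koksma (1953).

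\begin{lem}
\label{L-DIV}
Let $P_m$, $m\neq0$, be trigonometric polynomials of degree at most $D$, with $\sum_m\sup|P_m|<\infty$. For every $\delta>0$,
\[
\int_\dT\Bigl|\sum_{m\neq0}\Bigl(P_m(m\theta)-\int_\dT P_m\Bigr)\Bigr|^2d\theta\leq C_\delta\sum_{m\neq0}(|m|D)^\delta\|P_m\|_2^2 .
\]
\end{lem}

\begin{proof}
The sum has mean zero, and its Fourier coefficient of order $l\neq0$ is $\sum_{m\mid l}\wh P_m(l/m)$. The integer $l$ has at most $C_\delta|l|^\delta$ divisors, and $\wh P_m(l/m)=0$ unless $|l|\leq|m|D$. By the Cauchy--Schwarz inequality, the squared modulus of this coefficient is at most
\[
C_\delta\sum_{m\mid l}(|m|D)^\delta|\wh P_m(l/m)|^2 .
\]
It remains to sum over $l$.
\end{proof}

The next lemma is our substitute for Khinchin's conjecture. We state it for general polynomials because it is used again in Appendix \ref{AppC}.

\begin{lem}
\label{L-MAIN}
Let $G_{n,m}$, for $n\geq1$ and $m\neq0$, be trigonometric polynomials with frequencies in $[1,n]$, not depending on $\theta$. Suppose that, for some envelope and all $n,n'\in[N,2N]$,
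\begin{equation}
\label{HYP}
|G_{n,m}|\leq CHb_m\,\omega_N,\qquad |G_{n,m}-G_{n',m}|\leq CHb_m\,\omega_{|n-n'|}.
\end{equation}
Set $V_n(\nu)=\sum_{m\neq0}\int_\dT|G_{n,m}(t-m\theta)|^2d\nu(t)$. If $\mu$ is as in Theorem \ref{T-VAR}, then for almost every $\theta$,
\begin{equation}
\label{MAIN}
V_n(\mu)=\sigma_*^2\sum_{m\neq0}\|G_{n,m}\|_2^2+o(n^{1+3\alpha}).
\end{equation}
\end{lem}

\begin{proof}
We may assume that $a<1$ in (b), and we put $\delta=(a+\alpha-1)/4>0$. For $n\in[N,2N]$, write $\mu=\mu_N'+\mu_N''+\mu_0$ with
\[
\mu_N'=s\,\mathbf 1_{\{s\leq N^{1-a}\}}\,dt+\mu_1,\qquad
\mu_N''=s\,\mathbf 1_{\{s>N^{1-a}\}}\,dt .
\]
We use repeatedly that nonnegative functions of $\theta$ with summable integrals tend to zero almost everywhere.

\emph{Step 1: large values of the density.} Since $N$ runs over the powers of two, (a) gives
\[
\sum_N\mu_N''(\dT)\leq C\int_\dT s\log(1+s)<\infty .
\]
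By \eqref{HYP}, $V_n(\mu_N'')\leq CH^2\Lambda_N(N,\mu_N'')$ for all $n\in[N,2N]$. By \eqref{MEAN}, this bound is $o(NH^3)$ for almost every $\theta$.

\emph{Step 2: the thin part.} Let $E$ be the compact set in (c). For some $a_0<1-\alpha$, its $r$-neighborhood has measure at most $Cr^{1-a_0}$. Choose $\rho>0$ with $\alpha+\rho<(1-\rho)(1-a_0)$, and let $r=N^{\rho-1}$ and $M=HN^\rho$. The set of $\theta$ such that $\operatorname{dist}(m\theta,E)\leq r$ for some $1\leq|m|\leq M$ has measure at most $CMr^{1-a_0}$, which is summable in $N$. Off this set,
\[
\Lambda_N(N,\mu_0)\leq\sum_{m\neq0}b_m^2\int_{\|t-m\theta\|>r}\frac{d\mu_0(t)}{\|t-m\theta\|^2}
+N^2\mu_0(\dT)\sum_{|m|>M}b_m^2 .
\]
The integral of the right-hand side over $\theta$ is $O(H/r)=O(N^{1-\rho}H)$. Hence, for almost every $\theta$, $V_n(\mu_0)=o(NH^3)$ uniformly in $n\in[N,2N]$.

\emph{Step 3: the main part, on a grid.} Let $\Delta=\lceil N^{1-\delta}\rceil$, and let $\mathcal G_N=[N,2N]\cap(N+\Delta\dZ)$. This grid has at most $2N^\delta$ points. For $n\in\mathcal G_N$, we have $V_n(\mu_N')=\sum_mP_m(m\theta)$, where
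\[
P_m(y)=\int_\dT|G_{n,m}(t-y)|^2d\mu_N'(t)
\]
is a nonnegative trigonometric polynomial of degree at most $2N$. Every arc of length $1/N$ has $\mu_N'$-measure at most $CN^{-a}$. Splitting $\dT$ into such arcs, we obtain from \eqref{HYP} that
\[
\sup P_m\leq CH^2b_m^2N^{2-a}.
\]
Moreover,
\[
\int_\dT P_m=\mu_N'(\dT)\|G_{n,m}\|_2^2\leq CH^2b_m^2N .
\]
Thus $\|P_m\|_2^2\leq CH^4b_m^4N^{3-a}$, and Lemma \ref{L-DIV} gives
\[
\frac1{(NH^3)^2}\int_\dT\Bigl|V_n(\mu_N')-\mu_N'(\dT)\sum_m\|G_{n,m}\|_2^2\Bigr|^2d\theta
\leq C\frac{N^{2\delta}H^5N^{3-a}}{N^2H^6}=CN^{-2\delta}.
\]
These bounds are summable over $n\in\mathcal G_N$ and over $N$. We also have $\mu_N'(\dT)\to\sigma_*^2$ and $\sum_m\|G_{n,m}\|_2^2=O(NH^3)$. With Steps 1 and 2, this proves \eqref{MAIN} along the grids.

\emph{Step 4: between grid points.} For $n\in[N,2N]$, choose $n'\in\mathcal G_N$ with $|n-n'|\leq\Delta$. Minkowski's inequality and \eqref{HYP} give
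\[
\bigl|V_n(\mu)^{1/2}-V_{n'}(\mu)^{1/2}\bigr|^2\leq CH^2\Lambda_N(\Delta,\mu).
\]
The right-hand side does not depend on $n$. By \eqref{MEAN}, it is $o(NH^3)$ for almost every $\theta$. The same argument applies to Lebesgue measure, for which $V_n$ equals $\sum_m\|G_{n,m}\|_2^2$. So \eqref{MAIN} extends to all $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-VAR}]
By \eqref{GBOUND}, the polynomials $G_{n,m}=G_{[1,n],m}$ of \eqref{GDEF} satisfy \eqref{HYP}. Convergence of Riemann sums and Plancherel's identity give $h\sum_m|\wh{K'}(mh)|^2\to\xi^2$ as $h\to0$. Hence
\[
\sum_m\|G_{n,m}\|_2^2=\sum_{k=1}^nh_k^{-2}\sum_m|\wh{K'}(mh_k)|^2\sim\frac{\xi^2n^{1+3\alpha}}{1+3\alpha}.
\]
For small $\eta$, we have $H^4N^{2\eta}=o(NH^3)$. Lemma \ref{L-MAIN} and \eqref{DIAG} therefore show that, for almost every $\theta$ and uniformly in $x$,
\begin{equation}
\label{VARS}
\lim_{n\to\infty}\frac{\dE S_n^2}{n^{1+3\alpha}}=\frac{\xi^2\sigma_*^2}{1+3\alpha}.
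\end{equation}
Now \eqref{VARLIM} follows from Lemma \ref{L-RED}.
\end{proof}

For the central limit theorem, we record some consequences of the rapid decay of $K'$. For every fixed $\rho>0$,
\begin{equation}
\label{WDECAY}
|w_k|\leq Ch_k^{-2},\qquad\text{and}\qquad |w_k|\leq C_\rho h_k^2\quad\text{if }\|x-X_k\|\geq\rho .
\end{equation}
Also, with $\varphi=(K')^2$,
\begin{equation}
\label{WSQ}
w_k^2=h_k^{-3}\varphi_{h_k}(x-X_k)+O(1),
\end{equation}
since at most one representative of $x-X_k$ modulo one lies in $(-1/2,1/2)$. It follows from \eqref{DESIGN} that
\begin{equation}
\label{VN}
v_n\sim\frac{\xi^2n^{1+3\alpha}}{1+3\alpha},\qquad \max_{k\leq2n}w_k^2=O(n^{4\alpha})=o(v_n).
\end{equation}

\begin{lem}
\label{L-ERG}
Let $(Z_k)$ be strictly stationary, ergodic and integrable. For almost every $\theta$ and every $x$, the averages $v_n^{-1}\sum_{k=1}^nw_k^2Z_k$ converge to $\dE Z_0$ in $L^1$.
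\end{lem}

\begin{proof}
The weights $w_k^2/v_n$ are nonnegative with sum one. By truncation at integer levels and centering, we may assume that $Z_0$ is bounded and centered. Let $\nu$ be the spectral measure of $(Z_k)$. Ergodicity gives $\nu(\{0\})=0$. The second moment of the average is $\int|W_n|^2d\nu$, where
\[
W_n(t)=\frac1{v_n}\sum_{k=1}^nw_k^2e(kt),\qquad |W_n|\leq1 .
\]
For each $t\neq0$, the Borel--Cantelli lemma shows that almost every $\theta$ satisfies
\begin{equation}
\label{INHOM}
\inf_{m\in\dZ}(1+|m|)^{3/2}\|t-m\theta\|>0 .
\end{equation}
By Fubini's theorem, for almost every $\theta$, \eqref{INHOM} holds for $\nu$-almost every $t$. For such $t$ and $N\leq n\leq2N$, we use \eqref{WSQ} and Lemma \ref{L-FOURIER} with $\varphi=(K')^2$ and $\kappa=3$. This gives, for every $x$,
\[
v_n|W_n(t)|\leq C_tH^3\sum_m(1+|m|)^{3/2}b_m+CN=O(H^{11/2}+N)=o(NH^3),
\]
because $5\alpha/2<1$. Dominated convergence completes the proof.
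\end{proof}

\begin{proof}[Proof of Theorem \ref{T-CLT}]
For $i\in\dZ$, $j\geq0$ and $J\geq1$, set
\[
D_{i,j}=\dE[\veps_{i+j}|\cF_i]-\dE[\veps_{i+j}|\cF_{i-1}],\qquad r_k^J=\dE[\veps_k|\cF_{k-J}].
\]
Then $\veps_k-r_k^J=\sum_{j<J}D_{k-j,j}$. By $(\cA_4)$ and reverse martingale convergence, $\Var(r_0^J)\to0$. By orthogonality,
\[
\sigma_J^2:=\sum_{j<J}\dE D_{0,j}^2=\sigma^2-\Var(r_0^J)\longrightarrow\sigma^2 .
\]

The covariances of $(\veps_k-r_k^J)$ vanish at lags $J$ and beyond, so its spectral measure $\nu_J$ has a bounded density. Let $\mu_J$ be the spectral measure of $(r_k^J)$. For every trigonometric polynomial $P$,
\[
\int|P|^2d\mu_J\leq2\int|P|^2d\mu+2\int|P|^2d\nu_J .
\]
Hence $\mu_J\leq2\mu+2\nu_J$, and $\mu_J$ has a density in $L\log L$. Applying \eqref{VARS} to $(r_k^J)$, we find that for almost every $\theta$, all $J$ and all $x$,
\begin{equation}
\label{REST}
\lim_{n\to\infty}\frac1{v_n}\dE\Bigl(\sum_{k=1}^nw_kr_k^J\Bigr)^2=\Var(r_0^J).
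\end{equation}
Fix $\theta$ such that \eqref{REST} holds and Lemma \ref{L-ERG} applies to $(\veps_k)$, $(\veps_k^2)$ and all the sequences $(D_{k-j,j}^2)_k$. This excludes only a null set.

Fix $x$ and $J$, and consider the martingale
\[
M_n=\sum_{i=1}^n\zeta_i,\qquad\zeta_i=\sum_{j<J}w_{i+j}D_{i,j}.
\]
It differs from $\sum_{k\leq n}w_k(\veps_k-r_k^J)$ by at most $2J^2$ terms, each of $L^2$ norm $o(\sqrt{v_n})$ by \eqref{VN}. We have $\zeta_i^2\leq a_iT_i$, where $a_i=\sum_{j<J}w_{i+j}^2$ and the variables $T_i=\sum_{j<J}D_{i,j}^2$ are identically distributed and integrable. Since $\sum_{i\leq n}a_i=O(v_n)$ and $\max_{i\leq n}a_i=o(v_n)$, Lindeberg's condition holds for $M_n/\sqrt{v_n}$.

It remains to study $\sum\zeta_i^2$. Let $2\rho=\min_{1\leq j\leq J}\|j\theta\|>0$. If $j\neq j'$ are smaller than $J$, one of the points $X_{i+j}$, $X_{i+j'}$ is at distance at least $\rho$ from $x$. Then \eqref{WDECAY} gives $w_{i+j}w_{i+j'}=O(1)$. The cross terms in $\sum_{i\leq n}\zeta_i^2$ are therefore $O(n)=o(v_n)$ in $L^1$. Lemma \ref{L-ERG} handles the square terms, and we obtain
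\[
\frac1{v_n}\sum_{i=1}^n\zeta_i^2\longrightarrow\sigma_J^2\qquad\text{in }L^1 .
\]
Lindeberg's condition and this convergence imply that $M_n/\sqrt{v_n}$ tends in law to $\cN(0,\sigma_J^2)$ (Hall and Heyde 1980, Theorem 3.2). We let $J\to\infty$ and use \eqref{REST} with the usual approximation theorem (Billingsley 1999, Theorem 3.2). It follows that $S_n/\sqrt{v_n}$ tends in law to $\cN(0,\sigma^2)$. Lemma \ref{L-RED} and \eqref{VN} give \eqref{CLT}. The normalized bias is $O(n^{(1-5\alpha)/2})$, which tends to zero when $\alpha>1/5$.

Finally, \eqref{WDECAY} and the continuity of $f$ show that $v_n^{-1}\sum_{k\leq n}w_k^2(f(X_k)-f(x))^2\to0$. By Lemma \ref{L-ERG} and the Cauchy--Schwarz inequality, the two averages in \eqref{SIGHAT} tend in probability to $f^2(x)+\sigma^2$ and $f(x)$. Hence $\wh\sigma_n^2\to\sigma^2$ in probability.
\end{proof}

\section{Proofs of the optimality results}
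\label{AppC}

\begin{proof}[Proof of Theorem \ref{T-SHARP}]
We place spectral mass on sets that have the critical dimension $1-\alpha$ over long ranges of scales. We then translate them at random, a device familiar from Stein (1961).

\emph{Step 1: the sets.} Fix $i\geq1$ and a large power of two $J$. For $J\leq j\leq2J$, let $p_j=2^{\lfloor(1-\alpha)j\rfloor}/J$. These numbers are integers, and $p_{j+1}/p_j\in\{1,2\}$. Let $E_J$ be a union of $p_J$ dyadic arcs of length $2^{-J}$. We obtain $E_{j+1}$ from $E_j$ by keeping one half or both halves of every arc, according to the value of $p_{j+1}/p_j$. Thus $E_j$ consists of $p_j$ arcs of length $2^{-j}$.

Let $s_i=A_i\mathbf 1_{E_{2J}}$, where $A_i$ is chosen so that $\int s_i=i/J$. For each of the $p_j$ arcs $I$ of $E_j$,
\begin{equation}
\label{CANTOR}
\int_Is_i=\frac{i}{Jp_j}\geq i\,2^{-(1-\alpha)j},
\qquad\text{while}\qquad |E_j|\geq\frac{2^{-\alpha j}}{2J}.
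\end{equation}
Furthermore, $i2^{2\alpha J}\leq A_i\leq2i2^{2\alpha J}$. By the assumption on $\Phi$,
\[
|E_{2J}|\,\Phi(A_i)=\frac iJ\,\frac{\Phi(A_i)}{A_i}\longrightarrow0\qquad\text{as }J\to\infty .
\]
We choose $J=J_i$ inductively, with $J_i>2J_{i-1}$, so that this quantity and $i/J_i$ are at most $2^{-i}$. The ranges $[J_i,2J_i]$ are disjoint, so the notation $E_j$ is unambiguous.

\emph{Step 2: the translation.} Let $c_0>0$ be a small constant, fixed in Step 3. For $j\in\bigcup_i[J_i,2J_i]$ and each integer $m$ with
\begin{equation}
\label{RANGE}
c_02^{\alpha(j-1)}<m\leq c_02^{\alpha j},
\end{equation}
consider the subset $\{(\theta,U):m\theta-U\in E_j\}$ of $\dT^2$. Each $m$ occurs for at most one $j$. If $m\neq m'$, the map $(\theta,U)\mapsto(m\theta-U,m'\theta-U)$ has a nonzero determinant and preserves Lebesgue measure on $\dT^2$. These subsets are therefore pairwise independent.

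By \eqref{CANTOR}, the measures of those with $j\in[J_i,2J_i]$ add up to at least a positive constant, for all large $i$. By the Borel--Cantelli lemma for pairwise independent events, almost every $(\theta,U)$ belongs to infinitely many of them. Using Fubini's theorem, fix $U$ such that this holds for almost every $\theta$, and define
\[
s(t)=\max\Bigl\{1,\ \sup_is_i(t-U),\ \sup_is_i(-t-U)\Bigr\}.
\]
This function is even and integrable. The supports of the $s_i$ have summable measures, so the suprema are attained almost everywhere, and $\int\Phi(s)\leq\Phi(1)+2$. The centered Gaussian sequence with spectral density $s$ is ergodic. It is regular because $\log s$ is integrable.

\emph{Step 3: the variance.} Suppose that $m\theta-U\in E_j$, where $j\in[J_i,2J_i]$ and $m$ satisfies \eqref{RANGE}. Let $n=2^{j-5}$. Since $|\wh K(v)-1|\leq C|v|$, we have for $\|u\|\leq2^{-j}$
\[
\Bigl|\frac1n\sum_{k=1}^n\wh K(mh_k)e(ku)-1\Bigr|\leq Cmn^{-\alpha}+\frac{2\pi}{32}\leq\frac12,
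\]
provided that $c_0$ is small enough in terms of $K$ and $\alpha$. By \eqref{GDEF}, $|G_{[1,n],m}(u)|\geq\pi mn$ for these $u$. Keeping only this $m$ in $V_{[1,n]}$ and using \eqref{CANTOR}, we get
\[
V_{[1,n]}\geq\pi^2m^2n^2\,i\,2^{-(1-\alpha)j}\geq c\,i\,n^{1+3\alpha}
\]
with a constant $c>0$. For almost every $\theta$, this happens with arbitrarily large $i$. The assertion on the variance follows from \eqref{DIAG} and Lemma \ref{L-RED}. As $F_n(x)$ is Gaussian, unbounded variances exclude tightness under any centering.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-MINIMAX}]
In this proof, $\alpha=1/(2\beta+1)$ and $\gamma=\beta-1$. Let
\[
I_1=\int_0^1v^{2+\gamma}(1-v^\gamma)\,dv=\frac{\beta-1}{(\beta+2)(2\beta+1)},\qquad
I_2=\int_0^1v^2(1-v^\gamma)^2dv ,
\]
so that $I_1+I_2=\int_0^1v^2(1-v^\gamma)dv=(\beta-1)/(3(\beta+2))$. Define $\Omega=\Omega_n$ and $M=M_n$ by
\[
\frac{\sigma^2\Omega^{2\beta+1}I_1}{\pi n}=L,\qquad M=\frac{\Omega}{2\pi}.
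\]
Then $M_n=c_1n^\alpha$ for a constant $c_1$, and the right-hand side of \eqref{PINSKER} equals
\[
r_n=\frac{\sigma^2\Omega^3(I_1+I_2)}{\pi n}.
\]
We follow Pinsker's scheme. What has to be controlled is the irregular size of the noise at the frequencies $m\theta$.

\emph{Upper bound.} With $\lambda_{n,m}=(1-(|m|/M_n)^\gamma)_+$, set
\[
T_n(x)=\sum_m2\pi\mathrm{i}m\,\lambda_{n,m}\,y_{n,m}\,e(mx),\qquad
y_{n,m}=\frac1n\sum_{k=1}^nY_ke(-mX_k).
\]
The integrated variance of $T_n$ is $V_n(\mu)/n^2$, where
\[
G_{n,m}(u)=2\pi m\lambda_{n,m}\sum_{k=1}^ne(ku).
\]
For $n,n'\in[N,2N]$ and $\Delta=|n-n'|$, we have $|\lambda_{n,m}-\lambda_{n',m}|\leq C\Delta/N$ and $(\Delta/N)\omega_N\leq\omega_\Delta$. So \eqref{HYP} holds with $B=\mathbf 1_{[0,2c_1]}$. By Lemma \ref{L-MAIN}, for almost every $\theta$, the integrated variance is equivalent to
\[
\frac{\sigma^2}{n}\sum_m(2\pi m)^2\lambda_{n,m}^2\sim\frac{\sigma^2\Omega^3I_2}{\pi n}.
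\]

For the bias, \eqref{DIOPH} gives
\[
|\dE y_{n,m}-f_m|\leq C\sum_{l\neq m}|f_l|\min\bigl(1,|l-m|^{1+\eta}/n\bigr).
\]
Choose $\eta$ and $\rho\in(1/2,1)$ with $\alpha(1+\eta)<1/2$ and $\rho(1+\eta)<\beta-1/2$. By the Cauchy--Schwarz inequality, $\sum_l|f_l|(1+|l|)^{\rho(1+\eta)}$ is bounded on $\cW(\beta,L)$. We separate the terms $|l|\leq M$ from the terms $|l|>M$, and use $\min(1,z)\leq z^\rho$ for the latter. Uniformly over $\cW(\beta,L)$ and $|m|\leq M$, this gives
\[
|\dE y_{n,m}-f_m|\leq C\bigl(M^{1+\eta}/n+n^{-\rho}\bigr)=o(n^{-1/2}).
\]
The corresponding part of the bias has squared norm $o(M^3/n)=o(r_n)$. The remaining part has squared norm
\[
\sum_m(2\pi m)^2(1-\lambda_{n,m})^2|f_m|^2\leq L\Omega^{-2\gamma}=\frac{\sigma^2\Omega^3I_1}{\pi n}.
\]
Hence the maximal risk of $T_n$ is at most $(1+o(1))r_n$.

\emph{Lower bound.} Let $\Gamma_n$ be the covariance matrix of $(\veps_1,\ldots,\veps_n)$, which is positive definite. Let $z_n(t)=(e(kt))_{1\leq k\leq n}$ and
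\[
\kappa_n(t)=z_n(t)^*\,\Gamma_n^{-1}z_n(t).
\]
Then $1/\kappa_n(t)$ is the Christoffel function of $s$. It is the minimum of $\int|P|^2s$ over trigonometric polynomials $P$ with frequencies in $[1,n]$ and $P(t)=1$. M\'at\'e, Nevai and Totik (1991) proved that, when $\int\log s>-\infty$,
\[
\lim_{n\to\infty}\frac n{\kappa_n(t)}=s(t)\qquad\text{for almost every }t .
\]
Fix $\delta\in(0,1)$ and set $q_n=\min((1-\delta)n/\kappa_n,\,1/\delta)$. By dominated convergence,
\[
\int_\dT q_n\longrightarrow\sigma_\delta^2:=\int_\dT\min\bigl((1-\delta)s,1/\delta\bigr)<\sigma^2 .
\]

The function $\kappa_n$ is a positive trigonometric polynomial of degree less than $n$, so it has at most $2n$ arcs of monotonicity. Thus $q_n$ has total variation at most $2n/\delta$, and it differs from its Fourier sum of degree $n^4$ by $O(1/n)$ in $L^2$. Let $\psi$ be continuous on $[0,1]$. We apply Lemma \ref{L-DIV} to the Fourier sum and Minkowski's inequality to the difference. This shows that $M^{-1}\sum_{1\leq m<M}\psi(m/M)q_n(m\theta)$ has variance $O(n^{-\alpha/2})$ under $d\theta$. Consequently, for any fixed $b>1$ and almost every $\theta$,
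\begin{equation}
\label{CHRIS}
\frac1M\sum_{1\leq m<M}\psi\Bigl(\frac mM\Bigr)q_n(m\theta)\longrightarrow\sigma_\delta^2\int_0^1\psi
\qquad\text{along }n=\lfloor b^j\rfloor .
\end{equation}
We use this for $\psi(v)=v^{2+\gamma}(1-v^\gamma)$ and $\psi(v)=v^2(1-v^\gamma)$, and we work along this sequence.

Take the prior
\[
f(x)=\sqrt2\sum_{1\leq m<M}\bigl(a_m\cos2\pi mx+a_m'\sin2\pi mx\bigr),
\]
where all the coefficients are independent, and $a_m$, $a_m'$ have the law $\cN(0,\tau_m^2)$ with
\[
\tau_m^2=\frac{q_n(m\theta)}n\Bigl(\Bigl(\frac Mm\Bigr)^\gamma-1\Bigr).
\]
The squared Sobolev norm $\sum(2\pi m)^{2\beta}(a_m^2+a_m'^2)$ is a sum of at most $2M$ independent $\chi^2_1$ variables with weights $O(1/M)$. By \eqref{CHRIS}, its mean tends to $L\sigma_\delta^2/\sigma^2<L$. A Chernoff bound shows that $f\notin\cW(\beta,L)$ has prior probability $O(\exp(-cM))$ for some $c>0$.

The diagonal entries of the Fisher information matrix corresponding to $a_m$ and $a_m'$ add up to $2\kappa_n(m\theta)\leq2n/q_n(m\theta)$. The posterior covariance is the inverse of the sum of this matrix and the prior precision. For a positive definite matrix $A$, we have $(A^{-1})_{ll}\geq1/A_{ll}$. By convexity of $z\mapsto1/z$, the posterior variances of $a_m$ and $a_m'$ therefore add up to at least
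\[
\frac{2}{n/q_n(m\theta)+\tau_m^{-2}}=\frac{2q_n(m\theta)}n\Bigl(1-\Bigl(\frac mM\Bigr)^\gamma\Bigr).
\]
We multiply by $(2\pi m)^2$, sum over $m$ and use \eqref{CHRIS}. The Bayes risk for $f'$ is then at least $(\sigma_\delta^2/\sigma^2+o(1))r_n$.

Let $\mathcal R_n$ be the minimax risk in \eqref{PINSKER}. Since $\|f'\|_2^2\leq L$ on $\cW(\beta,L)$, projection shows that it suffices to consider estimators with $\|T_n\|_2^2\leq L$. The fourth moment of $\|f'\|_2$ under the prior is bounded. By the Cauchy--Schwarz inequality, the event $f\notin\cW(\beta,L)$ contributes $O(\exp(-cM/2))=o(r_n)$ to the average risk of such an estimator. Hence
\[
\mathcal R_n\geq\bigl(\sigma_\delta^2/\sigma^2+o(1)\bigr)r_n\qquad\text{along }n=\lfloor b^j\rfloor .
\]
As $\mathcal R_n$ is nonincreasing in $n$, it follows that, for almost every $\theta$,
\[
\liminf_{n\to\infty}\frac{\mathcal R_n}{r_n}\geq\frac{\sigma_\delta^2}{\sigma^2}\,b^{-2\gamma\alpha}.
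\]
Letting $\delta\to0$ and $b\to1$ along sequences completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BCD} Bercu, B., Capderou, S. and Durrieu, G. (2016). Nonparametric estimation of the derivative of the regression function: application to sea shores water quality. arXiv:1606.06033.

\bibitem{Bil} Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd edn. Wiley.

\bibitem{CC} Cohen, G. and Conze, J.-P. (2013). The CLT for rotated ergodic sums and related processes. \emph{Discrete Contin. Dyn. Syst.} 33, 3981--4002.

\bibitem{CM} Cs\"org\H{o}, S. and Mielniczuk, J. (1999). Random-design regression under long-range dependent errors. \emph{Bernoulli} 5, 209--224.

\bibitem{E98} Efromovich, S. (1998). Simultaneous sharp estimation of functions and their derivatives. \emph{Ann. Statist.} 26, 273--278.

\bibitem{E99} Efromovich, S. (1999). How to overcome the curse of long-memory errors. \emph{IEEE Trans. Inform. Theory} 45, 1735--1741.

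\bibitem{GL} Gassiat, E. and L\'evy-Leduc, C. (2006). Efficient semiparametric estimation of the periods in a superposition of periodic functions with unknown shape. \emph{J. Time Ser. Anal.} 27, 877--910.

\bibitem{GP} Georgiadis, A. G. and Percival, A. P. (2026). Nonparametric regression on the circle with applications to climate and environmental science. arXiv:2610.34476.

\bibitem{HHa} Hall, P. and Hart, J. D. (1990). Nonparametric regression with long-range dependence. \emph{Stochastic Process. Appl.} 36, 339--351.

\bibitem{HHe} Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

\bibitem{HRR} Hall, P., Reimann, J. and Rice, J. (2000). Nonparametric estimation of a periodic function. \emph{Biometrika} 87, 545--557.

\bibitem{Kh} Khinchin, A. (1923). Ein Satz \"uber Kettenbr\"uche, mit arithmetischen Anwendungen. \emph{Math. Z.} 18, 289--306.

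\bibitem{Ko} Koksma, J. F. (1953). Estimations de fonctions \`a l'aide d'int\'egrales de Lebesgue. \emph{Bull. Soc. Math. Belg.} 6, 4--13.

\bibitem{Ma} Marstrand, J. M. (1970). On Khinchin's conjecture about strong uniform distribution. \emph{Proc. London Math. Soc.} (3) 21, 540--556.

\bibitem{MNT} M\'at\'e, A., Nevai, P. and Totik, V. (1991). Szeg\H{o}'s extremum problem on the unit circle. \emph{Ann. of Math.} 134, 433--453.

\bibitem{MW} Mielniczuk, J. and Wu, W. B. (2004). On random-design model with dependent errors. \emph{Statist. Sinica} 14, 1105--1126.

\bibitem{PW} Peligrad, M. and Wu, W. B. (2010). Central limit theorem for Fourier transforms of stationary processes. \emph{Ann. Probab.} 38, 2009--2022.

\bibitem{Pi} Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. \emph{Probl. Inf. Transm.} 16, 120--133.

\bibitem{St} Stein, E. M. (1961). On limits of sequences of operators. \emph{Ann. of Math.} 74, 140--170.

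\bibitem{Ta} Taqqu, M. S. (1975). Weak convergence to fractional Brownian motion and to the Rosenblatt process. \emph{Z. Wahrsch. Verw. Gebiete} 31, 287--302.

\bibitem{XLCM} Xiao, Z., Linton, O. B., Carroll, R. J. and Mammen, E. (2003). More efficient local polynomial estimation in nonparametric regression with autocorrelated errors. \emph{J. Amer. Statist. Assoc.} 98, 980--992.

\bibitem{Ya} Yang, Y. (2001). Nonparametric regression with dependent errors. \emph{Bernoulli} 7, 633--655.

\end{thebibliography}

\end{document}
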